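# Polynomial Time Learning of Threshold Nets from Few Batches of Queries

Claude

*Autonomous unpublished manuscript*

Let $N_k$ be the class of functions computed by nets with $n$ inputs, $k$ linear threshold hidden units, and an arbitrary boolean output unit. We ask how many successive batches of membership queries are needed to PAC learn such nets in polynomial time under an arbitrary distribution. For every fixed $k$, one batch suffices. Each query is a weighted average of at most three examples, with weights fixed in advance. When the time must also be polynomial in $k$, we learn intersections of $k$ half spaces with logarithmically many batches, regardless of the precision of the examples and weights. No constant number of batches suffices for this task, unless one-way functions do not exist or DNF formulas can be learned from examples alone.

## 1 Introduction

Baum (1990) showed that an intersection of two half spaces through the origin can be learned in polynomial time under any distribution, if the learner may ask for the label of $-x$ whenever $x$ is a negative example. Blum et al. (1998) extended the method to two half spaces with arbitrary thresholds. From examples alone the best known running times are $2^{O(\sqrt n)}$ for two half spaces (Lu 2026) and $2^{\sqrt n(\log n)^{O(k)}}$ for functions of $k$ half spaces (Alman et al. 2026).

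Baum's queries can all be written down before any is answered. The teacher, who might be an expert or a laboratory, is consulted only once. This feature was lost when the theory moved to larger nets. Baum (1991) treated nets with up to four hidden units, as well as intersections of many half spaces. Kwek and Pitt (1998) learned such intersections in time polynomial in $n$ and $k$ under every distribution. These algorithms search for points on the boundary, and the chain of dependent queries lengthens with the precision required. Other query algorithms for functions of half spaces assume a product or Gaussian distribution (Gopalan et al. 2012; Diakonikolas et al. 2024). Nonadaptive queries have been studied for a single boolean half space with small weights (Abasi et al. 2014).

Was the single batch an accident of having two half spaces? More generally, how often must the teacher be consulted? We give three answers.

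First, one batch suffices for every net with a fixed number of hidden units, whatever its output unit computes (Theorem 2). No margin or general position is assumed. We know of no earlier polynomial time, distribution independent result with one batch that goes beyond two half spaces.

Second, an intersection of $k$ half spaces can be learned in time polynomial in both $n$ and $k$ with $O(\log(nk/\epsilon\delta))$ batches (Theorem 3). The number of batches does not depend on the precision.

Third, this number cannot be made constant. If one-way functions exist, such a learner with a constant number of batches would yield a polynomial time algorithm for learning DNF from examples alone (Theorem 4). There is good evidence that no such algorithm exists (Daniely and Shalev-Shwartz 2016; Daniely and Vardi 2021). The closest earlier result is that of Angluin and Kharitonov (1995), who used digital signatures to show that queries do not help in learning DNF. We borrow that device. It cannot suffice by itself here, since intersections of half spaces *are* learnable when enough batches are allowed.

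## 2 Preparatory Remarks on Learning in Batches

The target is $f(x)=g([h_1(x)\ge0],\dots,[h_k(x)\ge0])$, where the $h_j$ are affine and $g$ is any boolean function. Examples are drawn from an arbitrary distribution $D$ on integer vectors with entries at most $2^a$ in absolute value. The coefficients of the $h_j$ are integers at most $2^b$ in absolute value. Thus on an example each $h_j$ is an integer of absolute value at most
$$H=(n+1)2^{a+b}.$$
We write $L=\log_2H$. The learner is given $n,k,a,b$.

A learner *uses $r$ batches* if it submits $r$ successive lists of rational points, receiving the values of $f$ on each list before it prepares the next. With probability $1-\delta$ it must output a hypothesis of error at most $\epsilon$. The hypothesis must be evaluable in polynomial time without queries.

**Theorem 1.** (Blumer et al. 1989). For a hypothesis class of VC dimension $d$, there is an $m=O(\epsilon^{-1}[d\log(2/\epsilon)+\log(2/\delta)])$ such that, with probability $1-\delta$, every hypothesis in the class consistent with $m$ random examples has error at most $\epsilon$.

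A fixed boolean combination of $M$ threshold functions, each linear in $n'$ given features, has VC dimension $O(Mn'\log 2M)$ (see Baum and Haussler 1989). We will therefore seek consistent hypotheses of this form. The following lemma supplies their hidden units. The idea of combining rational functions and clearing denominators is that of Beigel et al. (1995).

**Lemma 1.** Let $X,Y\subset\mathbb R^n$ and let $\ell_1,\dots,\ell_K$ be affine functions. Suppose that for all $x\in X$ and $y\in Y$ there is a $j$ with $|\ell_j(y)|\le1$ and $|\ell_j(x)|\ge4K$. Then some polynomial of degree at most $2K$ is positive on $X$ and negative on $Y$.

**Proof.** Given $z$, form a random set $Z$ by including each $j$ independently with probability $4K/(4K+\ell_j(z)^2)$. This probability is at least $1-1/(4K)$ if $|\ell_j(z)|\le1$, and at most $1/(4K)$ if $|\ell_j(z)|\ge4K$. Let $J(y)=\{j:|\ell_j(y)|\le1\}$, and let $\Psi(z)$ be the probability that $Z\supseteq J(y)$ for some $y\in Y$.

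On $Y$ we have $\Psi\ge3/4$. For $x\in X$, the set $\{j:|\ell_j(x)|\ge4K\}$ meets every $J(y)$, and $Z$ avoids it with probability at least $3/4$. So $\Psi\le1/4$ on $X$. Since $\Psi$ is multilinear in the inclusion probabilities, $(\frac12-\Psi)\prod_j(4K+\ell_j^2)$ is the required polynomial. Q.E.D.

## 3 Learning from One Batch

Let $X$ and $Y$ be the positive and negative examples. The label must change somewhere on the segment from $p\in X$ to $y\in Y$, and a grid of queries tells us roughly where. We will group with $p$ the positive examples that see changes at about the same places. A group may straddle several target hyperplanes, and we never discover which hidden unit causes which change. Nevertheless, a few groups cover $X$, and each can be separated from $Y$ by polynomials of low degree.

Put $\rho=1+1/(100k^4)$ and let $N$ be the least integer with $\rho^{N-k}>kH$. Thus $N=O(k^4(L+\log k))$. For examples $p,x$ and $t\in\{0,1/k,\dots,1\}$, write $x_t=(1-t)p+tx$. For a third example $y$, define
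$$z_i=\frac{x_t+\rho^iy}{1+\rho^i}\quad(-N\le i\le N),\qquad z_{-N-1}=x_t,\qquad z_{N+1}=y.$$
The *word* of $(x_t,y)$ is the sequence of labels $f(z_i)$. Positions $-N,\dots,N$ are its *interior*.

Each hidden unit changes at most once along a segment. Unit $j$ can change between interior positions only if $h_j(x_t)$ and $h_j(y)$ are nonzero and of opposite sign. It then does so where $\rho^i$ passes $|h_j(x_t)/h_j(y)|$, a number in $[1/(kH),H]$. We obtain two facts.

(a) The interior consists of at most $k+1$ runs of equal labels, and the first and last have length at least $k+1$.

(b) The labels at positions $-N-1,-N,N,N+1$ depend only on the signs of the $h_j(x_t)$ and $h_j(y)$, counting zero as a sign. If the first two differ, some $j$ has $h_j(x_t)=0\ne h_j(y)$. If the last two differ, some $j$ has $h_j(y)=0\ne h_j(x_t)$.

For $p\in X$ and $y\in Y$, we choose an interval of positions $I(p,y)$, the *window*, by inspecting the word of $(p,y)$. If its first two labels differ, take those two positions. Otherwise, if its last two labels differ, take those.

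In the remaining case the interior begins and ends with different labels. Call a run long if its length is at least $k+1$. By (a), there are two long runs with different labels separated only by short runs, at most $k-1$ in number. The window consists of these short runs and the nearest $k+1$ positions of each of the two long runs. It contains each label at least $k+1$ times, and its ends are at most $k^2+k+1\le3k^2$ apart.

Let $Y_i(p)$ be the set of $y\in Y$ whose window begins at position $i$, and let
$$T(p)=\{x\in X:\text{ for all }y\in Y\text{ and all }t,\text{ the word of }(x_t,y)\text{ is not constant on }I(p,y)\}.$$

We can now state the algorithm.

1. Call $m$ examples, with $m$ as specified below. In one batch, query all the points $z_i$, for all triples of examples and all $t$.

2. Compute $T(p)$ and the sets $Y_i(p)$ for every $p\in X$.

3. While some $p\in X$ lies in none of the sets $T(\cdot)$ chosen so far, choose $T(p)$.

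4. For each chosen $p$ and each $i$, use linear programming to find a polynomial $P_{p,i}$ of degree at most $2k$ that is positive on $T(p)$ and negative on $Y_i(p)$.

5. Output the hypothesis that $x$ is positive if and only if, for some chosen $p$, $P_{p,i}(x)>0$ for all $i$.

**Theorem 2.** The class $N_k$ is learnable under every distribution from examples and one batch of queries, in time $(nkL)^{O(k)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$.

**Proof.** We first bound the number of sets chosen. Call two points *similar* if for every $j$ their values of $h_j$ have the same sign and, when nonzero, the same $\lfloor\log_\rho|h_j|\rfloor$. The examples fall into at most $(2N+3)^k$ similarity classes.

Suppose $x\in X$ is similar to $p$. Then so is every $x_t$. Compare the words of $(x_t,y)$ and $(p,y)$. By (b), they agree in the first two and last two positions. Unit $j$ can differ at an interior position $i$ only if $-\rho^ih_j(y)$ lies between $h_j(x_t)$ and $h_j(p)$. These two numbers then have the same sign and are within a factor less than $\rho$, so this happens for at most one $i$. The words therefore differ in at most $k$ interior positions, too few to make a window constant. Hence $x\in T(p)$, and step 3 makes at most $(2N+3)^k$ choices.

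Next we show that step 4 succeeds. Let $x\in T(p)$ and $y\in Y_i(p)$. If $i=N$, then (b) with $t=1$ gives a $j$ with $h_j(y)=0$ and $|h_j(x)|\ge1$. Lemma 1 applies with $\ell_j=4kh_j$. If $i=-N-1$, it applies with the two sets interchanged.

For an interior window, put $\kappa=1/(16k^2)$, so that $\rho^{3k^2}\le1+\kappa$. For each of the $k+1$ values of $t$, some hidden unit changes within the window. One unit $j$ must do so for two values of $t$. At both, the affine function
$$\phi(t)=-\frac{h_j(x_t)}{\rho^ih_j(y)}$$
lies in $[1,1+\kappa]$. Its slope is thus at most $k\kappa$ in absolute value, so $\phi(0)$ and $\phi(1)$ are within $(k+1)\kappa\le1/(8k)$ of 1. In particular $h_j(p)\ne0$. For every index with $h_j(p)\ne0$ define
$$\ell_j(z)=4k\left(1+\rho^i\frac{h_j(z)}{h_j(p)}\right),$$
and set $\ell_j=0$ for the others. These functions depend only on $p$ and $i$. For the index found above,
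$$|\ell_j(y)|=4k\,|1-1/\phi(0)|\le1,\qquad \ell_j(x)=4k\,\bigl(1+\rho^i\phi(1)/\phi(0)\bigr)>4k.$$
So Lemma 1 applies again.

The hypothesis accepts all of $X$. It rejects all of $Y$, since for each $p$ the sets $Y_i(p)$ cover $Y$. After padding, it is a fixed combination of at most $(2N+3)^{k+1}$ threshold functions in at most $(n+1)^{2k}$ monomials. Its class has VC dimension $(nkL)^{O(k)}$, and we take $m$ from Theorem 1. There are $O(m^3kN)$ queries, each of polynomial bit length, and the time bound follows. Q.E.D.

## 4 Some Remarks on the Queries

Step 1 forms the same averages whatever the examples and their labels may be. Such averages are used in the heuristic called mixup (Zhang et al. 2018), which interpolates the labels where we ask a teacher for them.

Averages of *two* examples suffice, at the price of an exponent $2^{O(k)}$ in place of $O(k)$. Put $K=k3^k$, use $\rho=1+1/(100K^4)$ and $t\in\{0,1\}$, and allow degree $2K$. Only the treatment of interior windows changes. Choose one representative $c$ for each sign vector of $(h_1,\dots,h_k)$ that occurs in $T(p)$. Whenever $h_j(c)\neq0$, put $\ell_{c,j}=4K(1+\rho^ih_j/h_j(c))$.

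Given $x\in T(p)$ and $y\in Y_i(p)$, let $c$ represent $x$. Some unit $j$ changes within the window in the word of $(c,y)$, which gives $|\ell_{c,j}(y)|\le1$. Since $x$ and $c$ have the same signs, $\ell_{c,j}(x)\ge4K$. Lemma 1 applies as before.

Theorem 2 also covers a feedforward net of any depth with a fixed number $u$ of rectified linear units and a threshold output. The input to each unit is affine once we know which earlier units are active, so the net belongs to $N_k$ with $k<2^{u+1}$.

## 5 Learning Many Half Spaces in Few Batches

Now let the target be $\{x:h_i(x)\ge0,\ i=1,\dots,k\}$. We may assume $X$ is nonempty, since otherwise the empty hypothesis is consistent. Our hypothesis will reject everything outside the affine hull of $X$, so we discard the negative examples outside that hull. Let $p$ be the mean of $X$. Any $h_i$ with $h_i(p)=0$ vanishes on the hull, where all our queries will lie, and may be ignored.

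For a vector $u$ of nonnegative weights on $Y$, put
$$v_i(u)=-\sum_yu_y\frac{h_i(y)}{h_i(p)},\qquad\gamma(u)=\max_iv_i(u).$$
For $\tau>0$, the point $(\tau p+\sum u_yy)/(\tau+\sum u_y)$ is negative exactly when $\gamma(u)>\tau$. One query thus compares $\gamma(u)$ with any positive number.

We use these comparisons to collect negative examples that violate a common constraint. Taking a prefix of a random ordering and then discarding what is incompatible with it is an idea from the parallel search algorithm of Karp et al. (1988).

Set $R=\lceil\log_4(4km^2/\delta)\rceil$ and $Q=\lceil8Rkm^2/\delta\rceil$, and let
$$\theta_j=Q^{3(j-R-1)},\qquad\omega_j=Q^{-5j}\qquad(0\le j\le R).$$

1. For each $y\in Y$, find a weight vector $e_y$ supported on $y$ with $1-\theta_0\le\gamma(e_y)\le1$. Write $e_S=\sum_{y\in S}e_y$.

2. For all $y_0\in Y$ in parallel, start with $u=e_{y_0}$ and $U=Y$, and perform the following phase for $j=1,\dots,R$.

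   (a) Find $\Gamma$ with $\Gamma\le\gamma(u)\le\Gamma+\omega_j\theta_j$. Draw $\xi$ uniformly from $\{1/Q,2/Q,\dots,1\}$ and put $\tau=\Gamma-\xi\omega_j\theta_j$. Call $S$ *admissible* if $\gamma(u+\omega_je_S)>\tau+\omega_j|S|$.

   (b) Order $U$ at random. In one batch, test the admissibility of $S'\cup\{y\}$ for every prefix $S'$ and every $y\in U$.

   (c) Let $S$ be the longest admissible prefix. Replace $U$ by $\{y\in U:S\cup\{y\}\text{ is admissible}\}$, and replace $u$ by $u+\omega_je_S$.

   Call the final set $U(y_0)$.

3. While some $y_0\in Y$ lies in none of the sets chosen so far, choose $U(y_0)$. Use linear programming to find a half space that contains $X$ and misses $U(y_0)$.

4. Output the intersection of these half spaces with the affine hull of $X$.

**Theorem 3.** Intersections of $k$ half spaces are learnable under every distribution in time polynomial in $n,k,L,1/\epsilon,1/\delta$, with $O(\log(nk/\epsilon\delta))$ batches. The hypothesis is an intersection of at most $k$ half spaces with an affine subspace.

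**Proof.** For unit weight on a single negative example, $\gamma$ lies in $[1/H,mH]$. One batch locates it within a factor of 2. Another $R+1$ batches, each cutting the interval into $Q^3$ parts, complete step 1.

Put $d_i(y)=1-v_i(e_y)\ge0$ and $d_i(S)=\sum_{y\in S}d_i(y)$. Then $y$ violates constraint $i$ exactly when $d_i(y)<1$. In phase $j$ put $c_i=(v_i(u)-\tau)/\omega_j$. Every $c_i$ is at most $2\theta_j$, the largest is positive, and
$$S\text{ is admissible}\iff d_i(S)<c_i\text{ for some }i.$$
Thus the empty set is admissible, and so is every subset of an admissible set.

After the update, $\gamma(u)$ exceeds $\tau+\omega_j|S|$ by a positive amount at most $2\omega_j\theta_j=2Q^2\omega_{j+1}\theta_{j+1}$. Initially it is known to within $\theta_0=Q^2\omega_1\theta_1$. So step (2a) always takes one batch of $O(Q^2)$ queries. Also $\tau\ge1-\theta_0-2\sum_{j\ge1}\omega_j\theta_j>0$, so all the comparisons can be made. There are $3R+2$ batches in all.

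Fix $y_0$. Let $Z_i=\{y:d_i(y)\le2\theta_0\}$ and $F_0=\{i:y_0\in Z_i\}$. For $j\ge1$, let $F_j$ be the nonempty set of $i$ with $d_i(S)<c_i$ in phase $j$. Put $\lambda_j=\theta_j/(3Q)$, and note that $\lambda_j\ge2m\theta_{j-1}$.

Call phase $j$ *regular* if $|c_i-d_i(S')|>\lambda_j$ for every $i$ and every prefix $S'$, including the empty one. As $\xi$ varies, $c_i$ moves in steps of $3\lambda_j$. So a phase is irregular with probability at most $k(m+1)/Q$.

As long as the phases are regular, $F_j\subseteq F_{j-1}$. Indeed, $i\in F_j$ requires $v_i(u)>\gamma(u)-2\omega_j\theta_j$ at the start of phase $j$. For $j=1$ this gives $d_i(y_0)\le2\theta_0$. For $j>1$, any $i\notin F_{j-1}$ has $v_i(u)<\gamma(u)-\omega_{j-1}\lambda_{j-1}$, and $\omega_{j-1}\lambda_{j-1}\ge2\omega_j\theta_j$. It follows by induction that $Z_i\subseteq U$ after phase $j$ for all $i\in F_j$, because $c_i-d_i(S)>\lambda_j\ge2\theta_0$.

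Let $\Phi_j$ count the pairs $(i,y)$ with $i\in F_j$, $y\in U$ after phase $j$, and $d_i(y)>2\theta_j$. Set $\Phi_j=0$ if any of the first $j$ phases was irregular. We claim that $E\Phi_j\le\frac14E\Phi_{j-1}$.

Condition on the earlier phases, which we may assume regular, and on $\xi$. Fix $i\in F_{j-1}$ and let $B=\{y\in U:d_i(y)>2\theta_{j-1}\}$. If $B$ is empty or $c_i\le\lambda_j$, then $i$ contributes nothing to $\Phi_j$. Otherwise let $y^*$ be the first member of $B$ in the ordering, and let $S_0$ be the prefix before it. Since $d_i(S_0)\le2m\theta_{j-1}<c_i$, we have $S\supseteq S_0$. Put
$$B'=\{y\in B:d_i(y)>2\theta_j\text{ and }S_0\cup\{y\}\text{ is admissible}\}.$$
Every pair $(i,y)$ counted by $\Phi_j$ has $y\in B'$. But if $y^*\in B'$, then $y^*\in S$, so $d_i(S)>c_i$ and $i\notin F_j$. Given $S_0$, the point $y^*$ is uniform on $B$. The expected contribution of $i$ is therefore at most $(1-|B'|/|B|)\,|B'|\le|B|/4$. This proves the claim.

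Except with probability $Rk(m+1)/Q+km4^{-R}\le\delta/(2m)$, all phases are regular and $\Phi_R=0$. In that case any $i\in F_R$ satisfies $y_0\in Z_i\subseteq U(y_0)$, and every member of $U(y_0)$ violates constraint $i$.

With probability $1-\delta/2$ this holds for all $y_0$. The linear programs of step 3 are then feasible. Each choice in that step covers a set $Z_i$ not previously covered, so there are at most $k$ choices. The hypothesis is consistent and is an intersection of at most $k+2n$ half spaces. Theorem 1, with confidence $1-\delta/2$, gives an $m$ polynomial in $n,k,1/\epsilon$ and $\log(1/\delta)$. Q.E.D.

## 6 Why Constantly Many Batches Do Not Suffice

**Theorem 4.** Assume there are functions that are one-way against polynomial size circuits. Suppose that, for some constant $r$, intersections of $k$ half spaces are learnable under every distribution with $r$ batches, for $\epsilon=\delta=1/10$, in time polynomial in $n,k,a,b$. Then DNF formulas are PAC learnable in polynomial time from examples alone.

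The assumption provides a stateless signature scheme that is existentially unforgeable under chosen message attack (Rompel 1990; Goldreich 2004). That is, a polynomial size circuit with access to the signer has negligible probability of producing a valid signature on a new message.

The difficulty is that a learner can average signed examples. We will arrange that an average of a few examples has a predictable label. Secret random tests will make all other plausible queries positive. There are $r$ levels of tests, and each batch exposes at most one more level.

We begin with the tests. Fix a constant $s\ge2$, and let $V\subseteq\{0,1\}^M$ be the set of solutions of a 3-CNF formula. Put $\Delta=s(s+1)$ and $J=s9^\Delta$. Take a list of polynomially many vectors in $\{0,\dots,2^s-1\}^M$ such that the $sM$ bits of a random member are uniform and $4\Delta$-wise independent (Alon et al. 1986). Each $J$-tuple from this list defines a *sketch*
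$$\pi(v)=(u_1\cdot v,\dots,u_J\cdot v)\in\Omega=\{0,\dots,2^sM\}^J.$$

A point $q$ of the polytope $P_0$ consists of a probability vector $q_A$ on $\{0,1\}^A$ for each set $A$ of at most $3s$ variables, and a probability vector $q_\pi$ on $\Omega$ for each sketch. As in Sherali and Adams (1990), the $q_A$ must have consistent marginals and give no mass to assignments that falsify a clause. They then define a linear functional $\tilde E$ on polynomials in $v$ of degree at most $3s$. We also require, for each monomial $\mu$ of degree at most $2s$ in $J$ variables, that the mean of $\mu$ under $q_\pi$ equal $\tilde E[\mu(\pi(v))]$.

These are polynomially many linear constraints on polynomially many coordinates. Each $v\in V$ has an *encoding*, the 0/1 point of $P_0$ whose probability vectors are the point masses determined by $v$.

For $1\le j\le s$, call $q\in P_0$ *$j$-simple* if every $q_A$ with $|A|\le j$ has at most $j$ support points.

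**Lemma 2.** If $q$ is $j$-simple, one can find in polynomial time a distribution on at most $j$ points of $V$ that induces every $q_\pi$ and every $q_A$ with $|A|\le2s$. If $q$ is not $j$-simple, then $q_\pi$ has more than $j$ support points for all but a fraction $e^{-s}$ of the sketches.

**Proof.** Suppose $q$ is $j$-simple. Starting from $A=\emptyset$, add variables one at a time as long as this enlarges the support of $q_A$. The support has at least $|A|+1$ points, so we stop with $|A|<j$. Every other variable is now determined by the assignment $\alpha$ to $A$. Each $\alpha$ in the support thus extends to a full assignment $v^\alpha$, which we give weight $q_A(\alpha)$.

For $|A'|\le2s$, consistency with $q_{A\cup A'}$ shows that this distribution induces $q_{A'}$. In particular every $v^\alpha$ is in $V$. The nonnegative polynomial $\prod_o\|z-o\|^2$, with $o$ ranging over the distinct values $\pi(v^\alpha)$, has mean zero under $q_\pi$. So $q_\pi$ is supported on these values. Omitting one factor at a time shows that it gives them the right weights.

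Suppose instead that $|A|\le j$ and $q_A$ has more than $j$ support points. Consider
$$G(u)=\det\left(\tilde E[(u\cdot v)^{i+i'}]\right)_{0\le i,i'\le j}.$$
For a real random variable, this determinant of moments is nonzero exactly when the variable takes more than $j$ values. Hence $G(u)\ne0$ when $u$ has entries $1,2,4,\dots$ on $A$ and zeros elsewhere.

Thus $G$ is a nonzero function of degree at most $\Delta$ in the bits of $u$. Bonami's (1970) inequality states that $EG^4\le9^\Delta(EG^2)^2$ for uniform independent bits. Both moments are the same for a random member of our list. By the Cauchy–Schwarz inequality, $G\ne0$ on at least a fraction $9^{-\Delta}$ of the list. All but a fraction $e^{-s}$ of the sketches therefore have a component $u_i$ with $G(u_i)\ne0$. That component takes more than $j$ values under $q_\pi$. Q.E.D.

A *test* is a random sketch $\pi$ together with a uniformly random subset $\Omega'\subseteq\Omega$. Its *cost* at $q$ is $\min\{q_\pi(\Omega'),1-q_\pi(\Omega')\}$. Encodings always have cost zero. By Lemma 2, the cost is zero with probability at least $2^{-j}$ if $q$ is $j$-simple, and with probability at most $2^{-j}+e^{-s}\le2^{1-j}$ if it is not.

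**Proof of Theorem 4.** Let the learner run in time $(n+k+a+b)^C$, where $C$ is a positive integer. Put
$$C'=C(3r+3),\qquad s_l=(C'+4)^l\quad(0\le l\le r),\qquad s=s_r.$$

By negation it suffices to learn a CNF formula $\psi$ with at most $\nu$ variables and $\nu$ clauses, and by padding we may take $\nu$ large. By boosting (Schapire 1990), it suffices to predict with inverse polynomial advantage under every distribution. Put $B=\nu(2\nu)^s+1$. If the probability of a positive example differs from $1/2$ by more than $1/(5B)$, a constant hypothesis does this. So assume otherwise. We can then sample the conditional distributions $D_1$ and $D_0$ of positive and negative examples.

*The examples.* A *message* with label $\sigma\in\{0,1\}$ consists of $B$ independent blocks, each an assignment $x$ and a flag. The flag is 0 in the first block and uniform in the others. We draw $x$ from $D_\sigma$ if the flag is 0, and from $D_0$ if it is 1. Add the flag as an extra literal to every clause of $\psi$. A message then satisfies all these clauses in all blocks exactly when $\sigma=1$.

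Generate signature keys with security parameter $\nu$. Let $V$ consist of the strings listing a message, a valid signature for it, and the gate values of the verifying circuit. This is the solution set of a 3-CNF formula, from which we build $P_0\subset\mathbb R^n$. To produce an example, choose $\sigma$ uniformly, draw a message, sign it, and encode the resulting member of $V$.

*The target.* Choose $W=2^w$, bounded by a polynomial in $\nu$, with $w$ a multiple of $s$. We take $W$ larger than $n+1$, than $B(2\nu+1)$, and than the length of the description of $P_0$ by inequalities. By Cramer's rule we may also arrange that every nonzero coordinate of a vertex of $P_0$ is at least $2^{-W}$.

For each block and each clause, the expected number of true literals is an affine function of $q$. Let $c(q)\ge0$ be the minimum of these functions.

For each level $l=1,\dots,r$, independently draw $W^2$ groups of $w/s_{l-1}$ tests. Let $\beta_l(q)$ be the least total cost of a group at level $l$. For any fixed $q\in P_0$, the bounds on a single test give
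$$\Pr[\beta_{l'}(q)>0]\le(1-1/W)^{W^2}\le e^{-W}\quad\text{if $q$ is $s_l$-simple and }l'>l,\tag{1}$$
$$\Pr[\beta_l(q)=0]\le W^{2-(s_l-1)/s_{l-1}}\le W^{-C'-1}\quad\text{if $q$ is not $s_l$-simple}.\tag{2}$$

Put $\eta_l=2^{-3W(r+1-l)}$ and $K_l=2^W/\eta_l$. Draw $\theta$ uniformly from the multiples of $2^{-W}$ in $(0,1]$. The target is
$$P=\Bigl\{q\in P_0:\ c(q)+\sum_{l=1}^rK_l\beta_l(q)\ge\theta\Bigr\}.$$
Each $\beta_l$ is a minimum of at most $W^3$ affine functions, and $c$ is a minimum of at most $W$. So $P$ is an intersection of at most $W^{3r+2}$ half spaces, with integer coefficients of at most $W^2$ bits. It gives each example the label $\sigma$.

On this target the learner takes at most $W^{C'}$ steps. We stop it at that time in any case, and we draw $W^{C'}$ examples in advance.

*The simulation.* We know everything about $P$ except $\psi$. We answer a query $q$ in batch $l$ as follows.

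1. If $q\notin P_0$, answer negative.

2. Write $q$ as a convex combination of at most $n+1$ vertices of $P_0$, which takes polynomial time (Schrijver 1986). Drop the vertices of weight below $\eta_l$ and renormalize, obtaining $q'$.

3. If $q'$ is not $s_l$-simple, answer positive.

4. Otherwise find the distribution on $V$ given by Lemma 2. If it involves a message we have not signed, halt. Let $\lambda$ be its total weight on messages labeled 1. Answer positive if and only if
$$\lambda+\sum_{l'\le l}K_{l'}\beta_{l'}(q)\ge\theta.\tag{3}$$

We claim that each of the following holds with probability $1-o(1)$ as $\nu$ grows.

(i) *For every $q'$ arising in batch $l$, $\beta_l(q')>0$ if $q'$ is not $s_l$-simple, and $\beta_{l'}(q')=0$ for all $l'>l$ if it is.* In the simulation, the queries of batch $l$ are independent of the tests at levels $l$ and above. So (1), (2), and a union bound apply.

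(ii) *Step 4 never halts.* A halt yields a forgery. The samples from $D_0$ and $D_1$ can be built into the forging circuit.

(iii) *In step 4, $c(q')=\lambda$.* Messages labeled 1 satisfy every clause, so $c(q')\ge\lambda$. For the converse, fix a clause of $\psi$ that is false with probability at least $1/\nu$ under $D_0$. Call a block of a message *tight* if its assignment falsifies this clause and its flag equals $\sigma$. The extended clause then has exactly $\sigma$ true literals.

Each block after the first is tight with probability at least $1/(2\nu)$. So a given set of at most $s$ examples has a common tight position except with probability $e^{-\nu}$. There are only polynomially many such sets. At a common tight position, the expected number of true literals is $\lambda$.

(iv) *The left side of (3) is never within $2^{-W}$ of $\theta$.* Fix all random choices except $\theta$. Each batch depends on $\theta$ through comparisons with at most $W^{C'}$ numbers determined by the earlier answers. As $\theta$ varies there are thus at most $(W^{C'}+1)^r$ transcripts. Only polynomially many numbers are ever compared with $\theta$, and each rules out at most three of its $2^W$ values.

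Assume (i) through (iv). We show that every answer is correct for $P$. This is clear in step 1.

In step 3 we have $\beta_l(q')>0$. Every coordinate that is nonzero in $q'$ is at least $\eta_l2^{-W}$ in $q$. Hence $K_l\beta_l(q)\ge1$ and $q\in P$.

In step 4, write $q=(1-\eta)q'+\eta q''$ with $q''\in P_0$ and $\eta\le W\eta_l$. Then $|c(q)-\lambda|\le W^2\eta_l$. For $l'>l$ we have $\beta_{l'}(q')=0$, and so
$$K_{l'}\beta_{l'}(q)\le K_{l'}W^2\eta_l\le W^22^{-2W}.$$
The left side of (3) is therefore within $2^{-W}$ of the quantity that defines $P$. By (iv), the answer is correct.

*The prediction.* With probability $0.9-o(1)$, the simulation thus returns a hypothesis of error at most $1/10$. Its acceptance probabilities for the two labels differ by at least $4/5$.

Given a new assignment $x$, choose a block position uniformly. Generate the earlier blocks as for label 1 and the later blocks as for label 0. Generate the chosen block in the usual way, but use $x$ as its assignment if its flag is 0. Sign and encode the message, and apply the hypothesis.

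Summing over the position telescopes. The probability of acceptance is therefore larger by at least $4/(5B)$ when $x$ comes from $D_1$ than when it comes from $D_0$. We predict $\psi(x)$ correctly with probability at least
$$\frac12+\frac2{5B}-\frac1{5B}=\frac12+\frac1{5B}.$$
Repeating the procedure, fixing the predictor's random choices, and testing the resulting rules and the two constants on fresh examples gives the required weak learner. Q.E.D.

## 7 Concluding Remarks

The single batch in Baum's algorithm does not depend on there being two hidden units, on their thresholds being zero, or on the positive region being convex. It is available for every fixed number of hidden units. When that number grows, interaction becomes necessary even for intersections, under the assumptions of Theorem 4, but logarithmically many batches are enough.

We have not determined the exact rate. The construction of Section 6 has polynomial size only for constant $r$, which leaves a gap between "more than any constant" and $O(\log nk)$. We also do not know whether one batch permits a running time of the form $F(k)\,\mathrm{poly}(n,L,1/\epsilon)$. Finally, Baum's query $-x$ can be dispensed with when the distribution is symmetric under inversion. It would be interesting to find a natural condition on the distribution that replaces the averages of Section 3 in the same way.
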